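# Quantum speed-up for divisive clustering with unbalanced splits

Claude

*Autonomous unpublished manuscript*

**Abstract** Divisive clustering repeatedly splits a cluster around its two farthest points. The quantized version due to Aïmeur, Brassard and Gambs performs one Grover search per split, and with unbalanced splits it can cost as much as reading every distance. We show that these searches can share their work, although each takes place in a set determined by the previous ones. If $n$ points of $d$ bits each are divided between two participants with unlimited local computation, the first $k$ clusters can be computed with $\tilde O(d^{3/2}\sqrt{nk})$ qubits of communication. Already for Euclidean data with $d=O(\log n)$, quantum protocols need $\Omega(\sqrt{nk})$ qubits and classical ones need $\Omega(n)$ bits. If the distances come from a black box, $\tilde O(\min\{nk^{3/4},n^{3/2}\})$ queries suffice and $\Omega(n\sqrt k)$ are necessary, so the complete hierarchy has quantum query complexity $\tilde\Theta(n^{3/2})$. The algorithms work for every symmetric distance and, with bounded error probability, return exactly the clusters of the classical procedure.

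**Keywords** Divisive clustering · Grover's algorithm · Quantum communication complexity · Quantum query complexity

## 1 Introduction

Suppose that two observatories wish to sort their joint catalogue of $n$ objects into $\sqrt n$ groups. They agree to find the two most dissimilar objects, attach every object to the closer of the two, and continue inside the resulting groups. Over a quantum channel, the first pair can be found by exchanging about $\sqrt n$ records. Unfortunately, this pair only cuts off a small group of oddities, and so does the next one. After $\sqrt n$ searches through most of the catalogue, the astronomers have communicated as much as if they had sent all of it. Could they have done better?

This clustering procedure was quantized by Aïmeur, Brassard and Gambs (2013). Their algorithm makes $O(n\log n)$ distance queries when the splits are balanced. In general it makes $O(nk)$ queries for $k$ clusters, hence $O(n^2)$ for the complete hierarchy, which is enough to read the whole input classically. The same authors gave a distributed version of $k$-medians and asked which other clustering algorithms benefit from quantum communication.

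We ask whether a long sequence of unbalanced splits really requires a fresh search at each step. When $k$ searches are specified in advance, they can often be done for the price of $\sqrt k$ (Dürr et al. 2006). Elbassioni and Ray (2026) exploit this in geometric algorithms that have polylogarithmically many rounds of such batches. Here there may be $k$ rounds with one search each. Listing the $k$ longest pairs beforehand does not solve the problem, because a single split can destroy all of them.

We show that, in the distributed setting, the $k$ dependent searches still cost only about as much as $\sqrt k$ searches, provided that points have polylogarithmic descriptions. This is optimal up to logarithmic factors. In the black-box model they cost at most about as much as $k^{3/4}$ searches, and never more than $\tilde O(n^{3/2})$ queries. We count communication and queries only, and make no claim about the number of gates.

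The idea is to predict where the next seeds will lie. If the next few splits destroy many long pairs, then all these pairs meet a small set of points that has a short description. Some set with this property can be learnt from a random sample of long pairs. It need not be the set that is really removed, but we show that the coming searches can be confined to it.

The closest earlier technique is Eppstein's (1995) structure for maintaining an extremal pair under insertions and deletions. Combined with Grover's algorithm, it offers another route to our $\tilde O(n^{3/2})$ bound. However, it pays for each deleted point, whereas our bounds in terms of $k$ require deleting whole groups cheaply. We borrow the sampling of violated constraints from Clarkson (1995), the counting argument of Occam's razor (Blumer et al. 1987), rebuilding at geometric scales (Bentley and Saxe 1980) and heavy paths (Sleator and Tarjan 1983).

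The paper is organized as follows. Section 2 recalls the quantum subroutine that we need and Sect. 3 defines the problem. Section 4 introduces guards, our main tool. These are applied to the distributed setting in Sect. 5 and to the black-box model in Sect. 6. Section 7 gives lower bounds, and Sect. 8 concludes with a summary and open questions.

## 2 Quantum information processing

Logarithms are in base 2, the notation $\tilde O$ hides powers of $\log n$, and $n$ is even and sufficiently large. Theorems allow error probability $1/3$. *With high probability* means with probability $1-O(n^{-3})$. Each algorithm relies on $\tilde O(n)$ such events, so we may analyse it assuming that they all occur. An execution that exceeds the stated cost is aborted.

We use a single variant of Grover's algorithm.

**Lemma 1** (Selection; Dürr et al. 2006) *Given an oracle for the keys of $M$ items, taken from a totally ordered set, the $m$ items of smallest key (all items if $M\le m$) can be found with error probability $\delta$ using $O(\sqrt{Mm}\log(1/\delta))$ oracle calls.*

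By giving the key $\infty$ to unwanted items, we can list up to $m$ items with a given property, or decide whether there are at least $m$. By giving the other items their ranks in a random order as keys, we can draw $m$ of them uniformly without replacement. We always take $\delta$ to be a sufficiently small inverse polynomial in $n$. This also lets us run a test based on Lemma 1 reversibly inside another search.

## 3 Divisive clustering

### 3.1 The problem

The dataset consists of $n$ indexed points with a symmetric distance $Dist$. The triangle inequality is not required. Pairs of distinct points are ordered by distance, with ties broken by index, and $e>f$ means that $e$ is *longer* than $f$. The symbol $\bot$ is shorter than every pair. A pair *meets* a set if at least one of its points lies in it, and *avoids* it otherwise.

**Definition 1** (Half-space) For points $a$ and $b$ with different indexes, the *half-space* $H(a,b)$ consists of $a$ and of every point other than $b$ that is closer to $a$ than to $b$. Ties go to whichever of $a$ and $b$ has the smaller index.

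To *split* a cluster $A$ is to replace it by its two *children* $A\cap H(a,b)$ and $A\cap H(b,a)$, where the *seeds* $\{a,b\}$ are the longest pair of $A$.

**Algorithm 1** divisive_clustering$(k,\tau)$

1. Start with one cluster containing all the points.
2. While there are fewer than $k$ clusters and some cluster contains a pair at distance greater than $\tau$, split the cluster that contains the longest such pair.
3. Return the clusters and the sequence of seeds.

Throughout, $2\le k\le n$. The case $k=n$ is the algorithm of Aïmeur et al. (2013), in which we deem a cluster homogeneous when its diameter is at most $\tau$. Splitting down to single points gives the *complete hierarchy*, which has $2n-1$ clusters.

### 3.2 Black-box and distributed models

In the *black-box model*, an oracle returns the distance between two points given by their indexes. It may be queried in superposition.

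In the *distributed model*, each point has a $d$-bit description and $Dist$ is a known function of the descriptions. Alice holds half of the points and Bob holds the others. Both must learn the sequence of seeds, which tells them the cluster of each of their points. A point together with its index takes
$$L=d+\lceil\log n\rceil$$
bits. In this model we regard half-spaces as sets of conceivable points, defined by two conceivable seeds, so there are fewer than $2^{2L}$ of them. We use shared random bits, which can be removed at an additive cost of $O(\log(nd))$ bits (Newman 1991).

## 4 Guards

Fix a parameter $\beta\ge1$. For a cluster $A$ of the complete hierarchy with at least two points, let $A^+$ be its larger child, with ties broken by a fixed rule. The *weight* of its split is
$$w(A)=\lceil |A\setminus A^+|/\beta\rceil .$$

Given a cluster $A$ and an integer $s\ge0$, put $A_0=A$ and $A_{i+1}=A_i^+$. Let $t$ be the largest index such that $A_t$ exists and $w(A_0)+\dots+w(A_{t-1})\le s$. Let $e_i$ be the longest pair of $A_i$, or $\bot$ if $A_i$ is a single point. For $i<t$, let $H_i$ be the half-space that cuts off the smaller child of $A_i$. We keep this notation whenever $A$ and $s$ are clear. By construction,
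$$t\le s,\qquad |A\setminus A_t|\le s\beta,\qquad e_0>e_1>\dots>e_t, \tag{1}$$
$$A\setminus A_t=A\cap(H_0\cup\dots\cup H_{t-1}). \tag{2}$$

**Definition 2** (Guard) An *$s$-guard* of $A$ is a set of pairs of $A$ that contains each of $e_0,\dots,e_t$ other than $\bot$.

The set of all pairs of $A$ is an $s$-guard for every $s$. An $s$-guard is also an $s'$-guard for $s'\le s$. If $w(A)\le s$, the restriction to $A^+$ of an $s$-guard of $A$ is an $(s-w(A))$-guard of $A^+$.

### 4.1 Maintaining guards

We shall represent guards in two ways, each with a notion of *size* that does not increase under restriction. In both cases, it is enough to know how to make a guard slightly smaller.

**Lemma 2** (Amortization) *Let $B$ be a function such that the set of all pairs of any cluster with at most $s\beta$ points has size at most $B(s)$. Suppose that, for every power of two $2\le s\le n$, an $s$-guard of size at most $B(2s)$ can be turned into an $s$-guard of size at most $B(s)$ at cost at most $cs$. Then every cluster created by Algorithm 1 can be supplied, upon creation, with a set of pairs of size at most $B(2)$ that contains its longest pair. The total cost is $O(c(k+n/\beta)\log^2n)$.*

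*Proof* Divide the clusters into *chains*: the larger child continues the chain of its parent, and the smaller child starts a new one. Consider a chain that starts with a cluster $R$, and let $J\ge1$ be least such that $2^J\beta\ge|R|$. We keep a clock $T$, equal to the total weight of the splits made so far on this chain. We also keep guards $G_1,\dots,G_J$ of its current cluster, where $G_j$ has size at most $B(2^j)$.

The guard $G_J$ always consists of all pairs. After a split, every guard is restricted to the larger child. For $j<J$, we build $G_j$ afresh as a $2^j$-guard at the start of the chain and whenever $\lfloor T/2^{j-1}\rfloor$ changes, proceeding in decreasing order of $j$.

As long as $G_j$ is not due for rebuilding, the clock has advanced by less than $2^{j-1}$ since it was built, so it is a $2^{j-1}$-guard. Hence, when $G_j$ must be built, $G_{j+1}$ is a $2^j$-guard of size at most $B(2^{j+1})$, and the assumed procedure yields $G_j$ at cost $c2^j$. The guard $G_1$ is the required set.

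If $T$ is the final value of the clock, the chain costs at most
$$\sum_{j<J}c2^j\left(1+T/2^{j-1}\right)\le c\,(2^J+2JT).$$
Here $J=O(\log n)$ and $2^J\le2+2|R|/\beta$, while $T$ is at most $|R|/\beta$ plus the number of splits on the chain. There are at most $k$ chains and fewer than $k$ splits. A point can fall in the smaller child at most $\log n$ times, so the sizes $|R|$ sum to at most $n(1+\log n)$. Summing over the chains proves the lemma. □

### 4.2 Learning a smaller guard

A set of points $U\subseteq A$ *describes* the set of pairs of $A$ that meet it. The size of a guard so described is $|U|$.

Algorithm 2 receives a family $\mathcal Z$ of guesses for the set of points about to be removed. In each round, it chooses the guess that does the most damage to a sample of pairs. Put $r=\lceil2\log n\rceil$.

**Algorithm 2** shrink_guard$(A,U,\mathcal Z)$

1. Let $m=\lceil\log|\mathcal Z|\rceil+6\lceil\log n\rceil$, let $V$ be the set of pairs described by $U$, and let $U'=\emptyset$.
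2. Repeat $r$ times:
   - Draw a uniformly random set $P$ of $m$ pairs from $V$, taking $P=V$ if $|V|\le m$.
   - For $Z\in\mathcal Z$, let $f(Z)$ be the longest pair of $P$ that avoids $Z$, or $\bot$ if there is none. Choose $Z$ so that $f(Z)$ is as short as possible.
   - Add to $U'$ the points of $Z\cap A$ and those of $f(Z)$, if any.
   - Replace $V$ by $\{e\in V: e\text{ avoids }Z\text{ and }e>f(Z)\}$.
3. Return $U'$.

The set $V$ is never listed. Whether a pair described by $U$ belongs to it is decided from the sets $Z$ and pairs $f(Z)$ chosen so far.

**Lemma 3** (Correctness of shrink_guard) *Suppose that $U$ describes an $s$-guard of $A$, that every member of $\mathcal Z$ contains at most $z$ points of $A$, and that some $Z^*\in\mathcal Z$ satisfies $Z^*\cap A=A\setminus A_t$. Then $|U'|\le r(z+2)$ and, with high probability, $U'$ describes an $s$-guard of $A$.*

*Proof* The size bound is immediate.

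We first show that $V$ ends up empty. In any round, the new $V$ is disjoint from $P$, by the definition of $f(Z)$. It is also one of at most $|\mathcal Z|n^2$ sets that are fixed before $P$ is drawn, one for each choice of a set $Z$ and a threshold. A fixed set containing more than half of $V$ is disjoint from $P$ with probability at most $2^{-m}$. Hence the round at least halves $|V|$, except with probability $n^{-4}$. Since $|V|<n^2$ initially, $r$ rounds suffice.

Now let $e=e_i\ne\bot$ with $i\le t$. Initially $e\in V$, because $U$ describes an $s$-guard. Consider the round in which $e$ leaves $V$. If $e$ meets the chosen set $Z$, then it meets $U'$. Otherwise $e\le f(Z)$. Every pair of $A$ that avoids $Z^*$ lies in $A_t$, so $f(Z^*)\le e_t$. By the choice of $Z$ and by (1),
$$e\le f(Z)\le f(Z^*)\le e_t\le e .$$
Thus $e=f(Z)$, and its points were added to $U'$. □

## 5 Distributed version

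We first implement selection between two participants. This uses the simulation of Buhrman et al. (1998), as does the distributed Grover iteration of Aïmeur et al. (2013).

**Lemma 4** (Distributed selection) *Let $U\subseteq A$ be sets of datapoints, of which each participant knows his or her own part. Suppose that either participant can compute the key of a pair from its two points, and that finite keys are distinct. With high probability, both can learn the $m$ pairs of smallest finite key described by $U$ (all of them if there are fewer) by exchanging $O(L(m+\sqrt{m|U|})\log n)$ qubits.*

*Proof* Each participant announces the $m$ best eligible pairs that he or she holds entirely.

Consider next the pairs $\{x,y\}$ in which Alice holds $x\in U$ and Bob holds $y\in A$. Let $g(x)$ be a point of Bob's in $A$ that minimizes the key of $\{x,g(x)\}$. Alice can evaluate this key in superposition with $O(L)$ qubits: she sends $x$, Bob returns it together with $g(x)$, and after she has computed the key they undo the exchange. By Lemma 1, she finds the $m$ points $x$ for which this key is smallest, at a cost of $O(L\sqrt{m|U|}\log n)$ qubits.

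A pair of finite key whose point $x$ was not selected is beaten by $m$ other pairs. It therefore suffices that Alice send the selected points and that Bob announce the $m$ best pairs that they form with his points in $A$. The participants repeat this with their roles exchanged and merge the lists. □

It remains to choose $\mathcal Z$. By (2), the removed set is cut out by at most $s$ half-spaces. Neither participant can tell alone whether such a union contains few datapoints, so they estimate this from a common sample.

**Theorem 1** (Distributed divisive clustering) *For every symmetric distance, the output of Algorithm 1 can be computed in the distributed model, with unlimited local computation, using $O(L^{3/2}\sqrt{nk}\,\log^{9/2}n)$ qubits of communication.*

*Proof* Let $\beta=n/k$ and $\ell=18L$. If $\ell\ge\beta$, the participants exchange all their points, at a cost of $nL=O(L^{3/2}\sqrt{nk})$. So assume that $\ell<\beta$.

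The participants announce each datapoint independently with probability $\ell/\beta$. Let $S$ be the resulting sample. With high probability $|S|\le2k\ell$, so this costs $O(kL^2)=O(L^{3/2}\sqrt{nk})$ bits.

We claim that, with high probability, for every cluster $A$ of the complete hierarchy, every $s\ge1$ and every union $Z$ of at most $s$ half-spaces,
$$|Z\cap A|\le s\beta\ \Longrightarrow\ |Z\cap A\cap S|\le2s\ell\ \Longrightarrow\ |Z\cap A|\le4s\beta. \tag{3}$$
Indeed, for fixed $A$, $s$ and $Z$, the Chernoff bounds show that (3) fails with probability at most $e^{-s\ell/3}=e^{-6sL}$. There are at most $2^{2sL}$ unions and fewer than $2n$ clusters. The total failure probability is thus at most $2n\sum_{s\ge1}2^{-6sL}=O(n^{-5})$.

Given $A$ and $s$, let $\mathcal Z$ consist of the unions $Z$ of at most $s$ half-spaces such that $|Z\cap A\cap S|\le2s\ell$. Both participants know this family, because the seeds found so far determine $A\cap S$. By (1), (2) and (3), it satisfies the hypotheses of Lemma 3 with $z=4s\beta$. We therefore take $B(s)=r(4s\beta+2)$.

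In Algorithm 2 we have $m=O(sL)$, and only the drawing of $P$ needs communication. It is done by Lemma 4, with keys given by a shared random order on $V$ and equal to $\infty$ outside $V$. Both participants then compute the same $Z$ and $f(Z)$, and each updates his or her part of $U'$. If $|U|\le B(2s)$, the $r$ rounds cost
$$O\!\left(rL\left(sL+\sqrt{sL\cdot s\beta\log n}\right)\log n\right)=O\!\left(sL^{3/2}\sqrt\beta\,\log^{5/2}n\right)$$
qubits, since $L<\beta$. By Lemma 2, all the guards together cost $O(kL^{3/2}\sqrt\beta\log^{9/2}n)$. This is the stated bound, because $k\sqrt\beta=\sqrt{nk}$.

Finally, for each of the fewer than $2k$ clusters, the participants exchange the sizes of their parts and find its longest pair by Lemma 4, with $m=1$ and $|U|\le B(2)$. This adds $O(kL\sqrt\beta\log^{3/2}n)$ qubits. □

## 6 Black-box version

In this model we keep the clusters as explicit lists, so we must also pay for attaching points to seeds.

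**Lemma 5** (Cost of splitting) *Given their seeds, all the splits of Algorithm 1 can be performed with $\tilde O(n\sqrt k)$ queries in total.*

*Proof* For $m=1,2,4,\dots$, use Lemma 1 to list up to $m$ points of each child, until one child has fewer than $m$. This determines both children. If the smaller child of the $i$th split has $n_i$ points, the cost is $\tilde O(\sqrt{nn_i})$. There are fewer than $k$ splits and $\sum_in_i\le n\log n$, so the Cauchy–Schwarz inequality gives the result. □

### 6.1 Arbitrarily many clusters

**Theorem 2** (Worst-case quantum divisive clustering) *For every symmetric distance and every $k$, the output of Algorithm 1 can be computed with $\tilde O(n^{3/2})$ queries.*

*Proof* Take $\beta=1$ and let $\mathcal Z$ consist of all subsets of $A$ with at most $s$ points. Lemma 3 applies with $z=s$, so we set $B(s)=r(s+2)$. Each round of Algorithm 2 draws $\tilde O(s)$ pairs from a known list of at most $nB(2s)$ pairs, and membership in $V$ is decided by one distance. By Lemma 1, a round takes $\tilde O(s\sqrt n)$ queries. Lemma 2 thus applies with $c=\tilde O(\sqrt n)$. The longest pair of each cluster is then found among $nB(2)$ pairs with $\tilde O(\sqrt n)$ queries, and Lemma 5 accounts for the splits. □

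### 6.2 A prescribed number of clusters

For smaller $k$, we would like to guess unions of half-spaces as in Sect. 5. The half-spaces are now hidden in the black box, so we cannot optimize over them for free. We look for useful ones with Grover's algorithm instead.

Let $\beta=n/k$, $\kappa=n/\sqrt k$ and $\lambda=\lceil C\log n\rceil$. Guards are now explicit lists of pairs, and the size of a guard is its number of pairs. We take
$$B(s)=C's^2\beta n\log n,$$
where first $C$ and then $C'$ are chosen to be sufficiently large constants. A cluster with at most $s\beta$ points has at most $B(s)$ pairs, as Lemma 2 requires. If $s>\sqrt k$, then $B(s)\ge n^2$ and no guard needs shrinking.

So fix $s\le\sqrt k$, a cluster $A$, and an $s$-guard $E$ of $A$ with $|E|\le B(2s)$. Put $N=\lceil s\beta n\rceil$, so that $|E|=\tilde O(sN)$. A *slice* is a set $A\cap H(a,b)$ with $a,b\in A$. There are fewer than $n^2$ slices, and membership in a slice is decided by two distances. By (1) and (2), the slices $K_i=A\cap H_i$, for $i<t$, have the following properties.

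- **(a)** Each $K_i$ has at most $s\beta\le\kappa$ points and meets at most $N$ pairs.
- **(b)** Every pair of $A$ longer than $e_t$ meets some $K_i$, and there are at most $N$ such pairs.

We make two random choices, neither of which requires a query.

*Light slices.* Form a sample $S_1$ by keeping each point of $A$ with probability $\lambda/\kappa$, and a sample $S_2$ by keeping each pair of $E$ with probability $\lambda/N$. A slice is *light* if it contains at most $2\lambda$ points of $S_1$ and meets at most $2\lambda$ pairs of $S_2$. By (a), the Chernoff bounds and a union bound over the slices, the following hold with high probability:

- every $K_i$ is light;
- every light slice has at most $4\kappa$ points and meets at most $4N$ pairs of $E$;
- $|S_1|=\tilde O(\sqrt k)$ and $|S_2|=\tilde O(s)$.

*Candidates.* Put each pair of $E$ into one of $N$ *cells*, uniformly and independently. By (b) and the Chernoff bounds, with high probability every cell contains $\tilde O(s)$ pairs, of which at most $\lambda$ are longer than $e_t$. The *candidates* of a cell are the slices $A\cap H(a,b)$ and $A\cap H(b,a)$, where $\{a,b\}$ ranges over its $\lambda$ longest pairs. For $i<t$ we have $e_i\in E$ and $e_i>e_t$, so every $K_i$ is a candidate of some cell.

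The cells allow us to apply an expensive test to long pairs only. They are an elementary substitute for variable-time search (Ambainis 2010). The next step covers a sample greedily, as is done in streaming algorithms for set cover (see Demaine et al. 2014).

**Lemma 6** (Covering a sample) *Given a set $P$ of $2s\lambda$ pairs of $A$, we can use $\tilde O(sn/k^{1/4})$ queries to list, with high probability, the points of at most $2s$ light slices with the following property. If every pair of $P$ is longer than $e_t$, then these slices together meet at least half of $P$.*

*Proof* We choose slices one at a time. A candidate is *useful* if it is light and meets at least $\lambda$ pairs of $P$ that avoid all the slices chosen so far.

We can test whether a cell has a useful candidate with $\tilde O(k^{1/4})$ queries. Indeed, Lemma 1 finds its $\lambda$ longest pairs with $\tilde O(\sqrt s)$ queries. For each candidate, it then remains to compare three counts with thresholds of order $\lambda$. These counts are taken over $S_1$, $S_2$ and $P$, all of size $\tilde O(\sqrt k)$, so Lemma 1 applies again.

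Divide the cells into $s$ blocks of $O(\beta n)$ cells and treat the blocks in turn. Search the current block for a cell with a useful candidate. If there is one, choose that candidate, list its points and search the block again. Otherwise, go to the next block.

Each chosen slice meets at least $\lambda$ new pairs of $P$. Hence at most $2s$ slices are chosen and at most $3s$ searches are made. A search costs $\tilde O(\sqrt{\beta n}\,k^{1/4})$ queries and listing a light slice costs $\tilde O(\sqrt{n\kappa})$. Both quantities are $\tilde O(n/k^{1/4})$.

A candidate that is not useful never becomes useful, so none is useful at the end. In particular, each $K_i$ meets fewer than $\lambda$ of the uncovered pairs of $P$. If every pair of $P$ is longer than $e_t$, then by (b) at most $t\lambda\le|P|/2$ pairs are uncovered. □

Both outcomes of this procedure bring progress. If the sample is covered, many pairs can be set aside in a small guard. If it is not, we have found a lower bound on the length of all the pairs that we need.

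**Algorithm 3** shrink_guard_black_box$(A,E,s)$

1. Let $G=\emptyset$, $V=E$ and $m=4s\lambda$.
2. Repeat:
   - Draw $m$ pairs uniformly from $V$. If $V$ has fewer than $m$ pairs, return $G\cup V$.
   - Let $P$ be the longer half of the sample and $f$ the shortest pair of $P$. Apply Lemma 6 to $P$.
   - If the slices obtained meet at least half of $P$, move from $V$ to $G$ all the pairs that they meet. Otherwise, discard from $V$ all the pairs shorter than $f$.

The discarded pairs are never identified. In the first case we simply add to the list $G$ every pair of $E$ that meets a slice, which needs no query. The set $V$ consists of the pairs of $E\setminus G$ that are not shorter than the last threshold $f$ used for discarding.

**Theorem 3** (Quantum divisive clustering into $k$ clusters) *For every symmetric distance, the output of Algorithm 1 can be computed with $\tilde O(nk^{3/4})$ queries.*

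*Proof* We show that Algorithm 3 meets the requirement of Lemma 2 with $c=\tilde O(n/k^{1/4})$.

By Lemma 6, pairs are discarded only when some pair of $P$ is not longer than $e_t$, and then $f\le e_t$. By (1), none of $e_0,\dots,e_t$ is discarded. The output is therefore an $s$-guard.

In either case, the new $V$ contains at most $3m/4$ pairs of the sample. It is determined by at most $2s$ slices or by a threshold, so it is one of at most $n^{4s}+n^2$ sets fixed before the sample is drawn. By Hoeffding's inequality, a fixed set containing more than $7/8$ of $V$ receives at most $3m/4$ sample pairs with probability at most $e^{-m/32}=e^{-s\lambda/8}$. For large $C$, each round thus multiplies $|V|$ by at most $7/8$ with high probability, and there are $O(\log n)$ rounds.

A round adds at most $2s\cdot4N$ pairs to $G$, and fewer than $m$ are added at the end. The output therefore has size $O(sN\log n)$, which is at most $B(s)$ for large $C'$.

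Drawing a sample takes $\tilde O(\sqrt{|E|m})=\tilde O(sn\sqrt{s/k})$ queries, which is $\tilde O(sn/k^{1/4})$ because $s\le\sqrt k$. Lemma 6 obeys the same bound. By Lemma 2, all the guards cost $\tilde O(nk^{3/4})$ queries. Finding the longest pairs takes $\tilde O(k\sqrt{B(2)})=\tilde O(n\sqrt k)$ further queries, and so do the splits by Lemma 5. □

## 7 Lower bounds

Our hard datasets have $M=n/2$ *left* points and $M$ *right* points. Some disjoint left–right pairs are *special*, and the other left–right pairs are *ordinary*.

**Lemma 7** (Peeling) *Suppose that the distances are ordered by type as follows:*
$$\text{left–left}<\text{ordinary}<\text{right–right}\le\tau<\text{special}.$$
*If there are $j$ special pairs, then Algorithm 1 returns $\min\{k,j+1\}$ clusters.*

*Proof* Only special pairs can serve as seeds. Let the seeds be $p$ on the left and $q$ on the right. Every other left point is closer to $p$. Every other right point forms an ordinary pair with $p$, so it is closer to $p$ as well. The split therefore cuts off $q$ alone and destroys exactly one special pair. □

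**Theorem 4** (Lower bounds for divisive clustering) *The following bounds hold even for computing the number of clusters returned by Algorithm 1. The bounds on qubits allow prior entanglement.*

1. *In the black-box model, even for metrics, $\Omega(n\sqrt k)$ quantum queries or $\Omega(n^2)$ classical queries are needed.*
2. *In the distributed model, for the Euclidean distance on $\{\pm1,\pm2\}^{\Delta}$ with a suitable $\Delta=O(\log n)$, $\Omega(\sqrt{nk})$ qubits or $\Omega(n)$ classical bits are needed.*
3. *For every $d\ge2\log n+4$, there is a metric on $d$-bit descriptions for which $\Omega(d\sqrt{nk})$ qubits are needed.*

*Proof* In the situation of Lemma 7, the number of clusters reveals whether $j\ge k'-1$, for every $k'\le k$. We may thus assume that $k\le M/2$, at the loss of a constant factor.

*Part 1.* Give the four types of pairs the distances $1$, $1.2$, $1.4$ and $2$, and take $\tau=1.5$. Distances in $[1,2]$ satisfy the triangle inequality.

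We use the adversary bound of Ambainis (2002). Suppose that two sets of inputs with different answers are related so that each input of the first set has at least $u$ relatives and each input of the second has at least $u'$. If every input has at most one relative that differs from it in any given position, then $\Omega(\sqrt{uu'})$ queries are needed.

Relate each input with $k-2$ special pairs to those obtained by adding one more. Then $u=(M-k+2)^2$ and $u'=k-1$, which gives $\Omega(n\sqrt k)$. Classically, distinguishing $j=0$ from $j=1$ is a search among $M^2$ items.

*Part 2.* By Hoeffding's inequality, for some $\Delta=O(\log n)$ there are vectors $v_1,\dots,v_{3M}\in\{\pm1\}^\Delta$ whose pairwise inner products have absolute value at most $\Delta/10$. Let Alice and Bob hold sets $X,Y\subseteq\{1,\dots,M\}$. Alice's $i$th point, on the left, is $-v_i$ if $i\in X$ and $-v_{M+i}$ otherwise. Bob's $i$th point, on the right, is $2v_i$ if $i\in Y$ and $2v_{2M+i}$ otherwise. The special pairs are $\{-v_i,2v_i\}$ for $i\in X\cap Y$.

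After division by $\Delta$, the squared distances of the four types lie in $[1.8,2.2]$, $[4.6,5.4]$, $[7.2,8.8]$ and $\{9\}$. Lemma 7 applies with $\tau^2=8.9\Delta$. Deciding whether $|X\cap Y|\ge h$ requires $\Omega(\sqrt{Mh})$ qubits for $1\le h\le M/2$ (Razborov 2003), and we take $h=k-1$. For $h=1$, it requires $\Omega(M)$ classical bits (Kalyanasundaram and Schnitger 1992).

*Part 3.* A description consists of a side, a label of $\lceil\log M\rceil$ bits, a bit $\sigma$ and a string $\alpha\in\{0,1\}^\rho$, where $\rho=d-2-\lceil\log M\rceil\ge d/2$. A left–right pair is special if its labels agree and
$$g\big((\alpha,\sigma),(\alpha',\sigma')\big)=(-1)^{\alpha\cdot\alpha'+\sigma+\sigma'}$$
equals $-1$. Distances and $\tau$ are as in Part 1. Alice holds one left point with each of $M$ labels, and Bob holds one right point with each of these labels. By Lemma 7, they can decide whether at least $k-1$ of $M$ independent copies of $g$ equal $-1$.

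Lee and Zhang (2010, Theorem 8) prove the following. Let $g$ be a square sign matrix of order $q$ whose rows and columns sum to zero. Then a Boolean function $F$ composed with copies of $g$ requires $\Omega(\widetilde{\deg}(F)\log(q/\|g\|))-O(1)$ qubits, where $\widetilde{\deg}$ is the approximate degree and $\|g\|$ is the spectral norm. Our matrix has zero row and column sums, $q=2^{\rho+1}$ and $\|g\|=2^{\rho/2+1}$. Our threshold function has approximate degree $\Omega(\sqrt{Mk})$ (Paturi 1992). The bound $\Omega(d\sqrt{nk})$ follows. □

The complete hierarchy and the distances between its $n-1$ pairs of seeds determine the output for every $\tau$. Part 1 with $k=n$ therefore shows that computing this hierarchy, with its seeds, takes $\Omega(n^{3/2})$ queries.

## 8 Conclusion and future avenues of research

The successive searches of divisive clustering can share their work, whatever the shape of the hierarchy. Table 1 summarizes the results.

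**Table 1** Worst-case cost of divisive clustering

| Setting | Classical | One search per split | This paper |
|---|---|---|---|
| Communication, $k$ clusters, $d$ polylogarithmic and at least a large multiple of $\log n$ | $\tilde\Theta(n)$ | $\tilde O(k\sqrt n)$ | $\tilde\Theta(\sqrt{nk})$ |
| Communication, $k$ clusters, $d\ge2\log n+4$ | $O(dn)$ | $\tilde O(dk\sqrt n)$ | $\Omega(d\sqrt{nk})$, $\tilde O(d^{3/2}\sqrt{nk})$ |
| Queries, complete hierarchy | $\Theta(n^2)$ | $\tilde O(n^2)$ | $\tilde\Theta(n^{3/2})$ |
| Queries, $k$ clusters | $\Theta(n^2)$ | $\tilde O(nk)$ | $\Omega(n\sqrt k)$, $\tilde O(\min\{nk^{3/4},n^{3/2}\})$ |

Two gaps remain. In the distributed model, the bounds differ by a factor of about $\sqrt d$, because we draw $\Theta(L)$ sample pairs for each half-space to be learnt. In the black-box model, we do not know whether $\tilde O(n\sqrt k)$ queries suffice. The true slices have at most $s\beta$ points altogether, but our greedy search controls only the size of each slice separately, which makes the guards about $s$ times larger than necessary.

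Finally, Algorithm 2 minimizes over an exponentially large family. We leave open whether the communication cost of Theorem 1 can be achieved with polynomial-time local computation.
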